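\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\Pb}{\mathbb{P}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}
\newcommand{\PL}{\mathscr{T}_{\mathrm{PLMS}}}

\begin{document}
\title{A Short Proof of the Tau-Rho Equality for Factorizable Copulas
from Piecewise Linear Monotonic Surjections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kendall's tau and Spearman's rho of a copula usually differ. Yanpaisan et
al.~(2026) showed that they coincide for $C_{e,\alpha}\ast C_{\beta,e}$ whenever
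$\alpha$ and $\beta$ are piecewise linear monotonic surjections (PLMS), the
common value being $\tau_{C_{e,\alpha}}\tau_{C_{\beta,e}}$. We derive their
theorem from one symmetry: if a PLMS is inverted at two points along independent
random branches, the expected sign of the difference is a fixed multiple of the
original sign. No pointwise formula for the copula is needed. The same argument
allows an arbitrary copula between the two PLMS factors, and it recovers their
formulas for the product of a one-column and a one-row patched copula.
\end{abstract}

\section{Introduction: A reason for $\tau_C=\rho_C$}
The comparison of Kendall's tau with Spearman's rho is a classical topic, see,
e.g., \cite{Hoeffding48,Nelsen06}, and the set of all pairs $(\tau_C,\rho_C)$ is
known exactly \cite{SPT17}. Yanpaisan, Santiwipanont, Scherer, and Sumetkijakan
\cite{YSSS26} recently found a large family of copulas on the diagonal of this
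set. Their main result \cite[Theorem~7]{YSSS26} states that, for all piecewise
linear monotonic surjections (PLMS) $\alpha$ and $\beta$,
\begin{equation}\label{goal}
\tau_{C_{e,\alpha}\ast C_{\beta,e}}=\rho_{C_{e,\alpha}\ast C_{\beta,e}}
=\tau_{C_{e,\alpha}}\,\tau_{C_{\beta,e}}.
\end{equation}

We know of two proofs, both in \cite{YSSS26}: a direct one, and one through
patched copulas (Lemma~8 and Theorem~9 there). Each writes down the copula $C$ on
every cell of a grid, integrates $C$ and $\partial_1C\,\partial_2C$ over the
cells, and rearranges the resulting double sums until they match. This leaves a
natural question: \emph{Which property of a PLMS makes the two calculations
agree?}

Our answer is that inverting a PLMS at random multiplies the kernel $\sgn(z-z')$
by a constant. Both measures are built from this kernel, so both are rescaled in
the same way. The copula in \eqref{goal} arises by inverting the two coordinates
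of a comonotonic pair, for which $\tau=\rho=1$. The equality and the product
formula therefore appear together, and no result of \cite{YSSS26} is used.

The ingredients have precedents. Random inversion is the \emph{stochastic
inverse} of McNeil \cite{McNeil21}, extended to more general maps in
\cite{HP25,MN26,MNS25}. It is applied to comonotonic pairs in \cite{MNS25} and
also occurs in the simulation code of \cite{YSSS26}. As we recall it,
\cite{McNeil21} already contains the rescaling of Spearman's rho for a Gaussian
copula and a V-shaped map with two linear pieces. Separating comparisons between
cells from comparisons within a cell is familiar for discrete data \cite{DL05}
and is reflected in the formulas for checkerboard-type copulas
\cite[Proposition~3.3]{Rockel25}. Expressing both measures through signs is
classical \cite{Hoeffding48}. What we add is the identity \eqref{sign} and the
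deduction of \eqref{goal} from it.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the
entire proof of \eqref{goal}. Section~\ref{sec:more}, which is not needed for
that proof, carries the argument over to two larger classes of products.

\section{Preliminaries and notation}\label{sec:prelim}
Throughout, \emph{uniform} means uniformly distributed on $(0,1)$, $e$ is the
identity map, and a prime on a random object marks an independent copy. We write
$(U,V)\sim C$ if the copula $C$ is the distribution function of $(U,V)$. For
Lebesgue-measure-preserving maps $\alpha,\beta$ of $[0,1]$ and a uniform $U$, the
copula $C_{\alpha,\beta}$ is defined by
$(\alpha(U),\beta(U))\sim C_{\alpha,\beta}$.

The \emph{Markov product}
$C\ast D(u,v):=\int_0^1\partial_2C(u,t)\,\partial_1D(t,v)\,dt$ is associative and
has the identity $M=C_{e,e}$. Its probabilistic meaning \cite{DNO92} is that, if
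$U$ and $V$ are conditionally independent given $Z$, then
\begin{equation}\label{markov}
(U,Z)\sim C\ \text{ and }\ (Z,V)\sim D
\quad\Longrightarrow\quad (U,V)\sim C\ast D.
\end{equation}
Indeed, for almost every $t$ the two factors of the integrand are
$\Pb(U\le u\mid Z=t)$ and $\Pb(V\le v\mid Z=t)$, and their product is
$\Pb(U\le u,V\le v\mid Z=t)$.

For $(U,V)\sim C$, \emph{Kendall's tau} is the probability of concordance minus
that of discordance, and \emph{Spearman's rho} is the correlation of $U$ and $V$,
see \cite[Section~5.1]{Nelsen06}. In formulas,\footnote{These equal
$4\iint C\,dC-1$ and $12\iint C\,du\,dv-3$, the forms used in \cite{YSSS26}. For
the first, insert $\sgn(U-U')=2\cdot\mathbf 1_{\{U'\le U\}}-1$ a.s., do the same
for $V$, and expand. For the second, use $\iint C\,du\,dv=\Ex[(1-U)(1-V)]$.}
\begin{equation}\label{taurho}
\tau_C=\Ex\big[\sgn(U-U')\sgn(V-V')\big]\quad\text{and}\quad
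\rho_C=3\Ex\big[(2U-1)(2V-1)\big].
\end{equation}
The factors in the two formulas are linked by
\begin{equation}\label{link}
\Ex[\sgn(x-Z)]=2x-1\qquad\text{for $x\in[0,1]$ and uniform $Z$}.
\end{equation}

\section{Copulas from random inverse branches of PLMS}\label{sec:main}
\subsection{Complete dependence copulas}
The cancellation behind \eqref{goal} is already visible with two branches.

\begin{ex}\label{ex:tent}
Under the tent map with peak at $\theta\in(0,1)$, a point $z\in(0,1)$ has the
preimages $\theta z$ and $1-(1-\theta)z$. Select them with probabilities $\theta$
and $1-\theta$, and do the same, independently, for a second point $z'$. Two left
choices preserve the order of the points, and two right choices reverse it. The
two mixed choices are equally likely and give opposite orders. So the difference
of the preimages has the expected sign
$\big(\theta^2-(1-\theta)^2\big)\sgn(z-z')$.
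\end{ex}

We now pass to the class of maps considered in \cite[Definition~2]{YSSS26}.

\begin{definition}
A map $\alpha\colon[0,1]\to[0,1]$ is a \emph{PLMS}, written $\alpha\in\PL$, if
for some $0=a_0<\dots<a_P=1$ each restriction
$\alpha_i:=\alpha|_{(a_{i-1},a_i)}$ is an affine bijection onto $(0,1)$. Let
$p_i:=a_i-a_{i-1}$, let $\eps_i\in\{-1,1\}$ be the sign of the slope of
$\alpha_i$, and put
\[
s_\alpha:=\sum_{i=1}^P\eps_i\,p_i^2 .
\]
A \emph{random inverse branch} of $\alpha$ is the random function
$\varphi:=\alpha_I^{-1}$, where $\Pb(I=i)=p_i$.
\end{definition}

Let $Z$ be uniform and independent of $\varphi$. Given $I=i$, the point
$\varphi(Z)$ is uniformly distributed on $(a_{i-1},a_i)$, an interval of length
$\Pb(I=i)$. Moreover, $\alpha(\varphi(Z))=Z$. Hence
\begin{equation}\label{inverse}
\varphi(Z)\text{ is uniform},\qquad(\varphi(Z),Z)\sim C_{e,\alpha},\qquad
(Z,\varphi(Z))\sim C_{\alpha,e}.
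\end{equation}

\begin{lem}[Sign identity]\label{lem:sign}
Let $\varphi,\varphi'$ be independent random inverse branches of $\alpha\in\PL$.
Then, for all $z,z'\in(0,1)$,
\begin{align}
\Ex\big[\sgn\big(\varphi(z)-\varphi'(z')\big)\big]&=s_\alpha\sgn(z-z'),
\label{sign}\\
\Ex\big[2\varphi(z)-1\big]&=s_\alpha\,(2z-1).\label{mean}
\end{align}
\end{lem}
\begin{proof}
Points in different intervals of the partition are ordered like the indices of
these intervals, and $\alpha_i^{-1}$ is strictly monotonic with direction
$\eps_i$. Thus
\[
\sgn\big(\varphi(z)-\varphi'(z')\big)
=\sgn(I-I')+\mathbf 1_{\{I=I'\}}\,\eps_I\sgn(z-z').
\]
The first term has mean zero by symmetry, and $\Pb(I=I'=i)=p_i^2$. This proves
\eqref{sign}. Now replace $z'$ by an independent uniform $Z'$ and average. Since
$\varphi'(Z')$ is uniform as well, \eqref{link} applies to both sides and gives
\eqref{mean}.
\end{proof}

\subsection{Factorizable copulas}
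It remains to apply Lemma~\ref{lem:sign} once in each coordinate.

\begin{thm}[$\tau=\rho$ for products of PLMS copulas
{\cite[Theorem~7]{YSSS26}}]\label{thm:main}
Let $\alpha,\beta\in\PL$ and $C=C_{e,\alpha}\ast C_{\beta,e}$. Then
\[
\tau_C=\rho_C=s_\alpha s_\beta=\tau_{C_{e,\alpha}}\,\tau_{C_{\beta,e}}.
\]
\end{thm}
\begin{proof}
Take a uniform $Z$ and random inverse branches $\varphi$ of $\alpha$ and $\psi$
of $\beta$, all three independent. Then $U:=\varphi(Z)$ and $V:=\psi(Z)$ are
conditionally independent given $Z$, so $(U,V)\sim C$ by \eqref{inverse} and
\eqref{markov}. Build $(U',V')$ from an independent copy $(Z',\varphi',\psi')$.
\begin{itemize}
\item \emph{Kendall's tau}: Given $(Z,Z')$, the difference $U-U'$ depends only on
$(\varphi,\varphi')$, and $V-V'$ only on $(\psi,\psi')$. The differences are
therefore conditionally independent, and \eqref{taurho} and \eqref{sign} give
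\[
\tau_C=\Ex\big[s_\alpha\sgn(Z-Z')\cdot s_\beta\sgn(Z-Z')\big]=s_\alpha s_\beta.
\]
\item \emph{Spearman's rho}: Conditioning on $Z$ in \eqref{taurho} and using
\eqref{mean}, we get
\[
\rho_C=3\Ex\big[s_\alpha(2Z-1)\cdot s_\beta(2Z-1)\big]=s_\alpha s_\beta.
\]
\end{itemize}
Finally, $e\in\PL$, $s_e=1$, and $C_{e,e}$ is the identity for $\ast$. The cases
$\beta=e$ and $\alpha=e$ thus read $\tau_{C_{e,\alpha}}=s_\alpha$ and
$\tau_{C_{\beta,e}}=s_\beta$.
\end{proof}

\begin{remark}
In \cite[Theorem~5]{YSSS26}, the value $\tau_{C_{e,\alpha}}=\rho_{C_{e,\alpha}}$
is given as $2\sum_iw_ip_i-1$, where $w_i$ is the endpoint of $(a_{i-1},a_i)$ at
which $\alpha_i$ tends to $1$. This equals $s_\alpha$, because
$2w_ip_i=a_i^2-a_{i-1}^2+\eps_ip_i^2$.
\end{remark}

\section{Other products with the same cancellation}\label{sec:more}
\subsection{An arbitrary middle factor}
The pair $(Z,Z)$ that was inverted in the last proof may be replaced by any pair
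of uniform variables.

\begin{thm}\label{thm:middle}
Let $\alpha,\beta\in\PL$, let $A$ be any copula, and let
$C=C_{e,\alpha}\ast A\ast C_{\beta,e}$. Then
\[
\tau_C=s_\alpha s_\beta\,\tau_A\quad\text{and}\quad
\rho_C=s_\alpha s_\beta\,\rho_A .
\]
\end{thm}

In particular, $\tau_C=\rho_C$ if and only if $\tau_A=\rho_A$ or
$s_\alpha s_\beta=0$. Taking $\beta=e$ and $A=C_{e,\gamma}$ with $\gamma\in\PL$
shows that both measures of $C_{e,\alpha}\ast C_{e,\gamma}$ equal
$s_\alpha s_\gamma$, which is \cite[Theorem~6]{YSSS26}.

\subsection{Patched copulas}
Let $0=a_0<\dots<a_P=1$ and $0=b_0<\dots<b_Q=1$ be partitions with interval
lengths $p_i$ and $q_j$, and let $C_1,\dots,C_P,D_1,\dots,D_Q$ be arbitrary
copulas. The \emph{patched copulas} with the one-column mass matrix $(p_i)$ and
the one-row mass matrix $(q_j)$ are
\begin{align*}
S(u,t)&:=a_{i-1}t+p_i\,C_i\Big(\frac{u-a_{i-1}}{p_i},t\Big)
&&\text{for }u\in[a_{i-1},a_i],\\
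T(t,v)&:=b_{j-1}t+q_j\,D_j\Big(t,\frac{v-b_{j-1}}{q_j}\Big)
&&\text{for }v\in[b_{j-1},b_j].
\end{align*}
The term $\sgn(I-I')$ averages to zero regardless of what happens inside the
intervals, so our argument also covers the following generalization of
Theorem~\ref{thm:main}.

\begin{thm}[{\cite[Theorem~9]{YSSS26}}]\label{thm:patch}
For $S$ and $T$ as above,
\[
\tau_{S\ast T}=\sum_{i=1}^P\sum_{j=1}^Qp_i^2q_j^2\,\tau_{C_i\ast D_j}
\quad\text{and}\quad
\rho_{S\ast T}=\sum_{i=1}^P\sum_{j=1}^Qp_i^2q_j^2\,\rho_{C_i\ast D_j}.
\]
\end{thm}

Both theorems of this section are proved in the Appendix.

\section{Conclusion and further research}
For $\alpha,\beta\in\PL$, each half of \eqref{goal} now has a short explanation:
\begin{itemize}
\item The two measures agree because \eqref{mean} is an average of \eqref{sign},
so that both carry the same constant.
\item Their value factorizes because the branches of $\alpha$ and $\beta$ are
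chosen independently.
\end{itemize}
In a generalized Markov product $C_{e,\alpha}\ast_{\mathcal A}C_{\beta,e}$, the
two choices are coupled, and the equality can fail \cite[Example~10]{YSSS26}. The
proof above relies on their independence, so it does not settle the problem,
posed in \cite{YSSS26}, of describing the families $\mathcal A$ for which the
equality survives.

\section{Appendix}
\begin{proof}[Proof of Theorem~\ref{thm:middle}]
Take $(X,Y)\sim A$ and random inverse branches $\varphi$ of $\alpha$ and $\psi$
of $\beta$ such that $(X,Y)$, $\varphi$, and $\psi$ are independent. Put
$U:=\varphi(X)$ and $V:=\psi(Y)$. Then $U$ and $Y$ are conditionally independent
given $X$, and $U$ and $V$ are conditionally independent given $Y$. By
\eqref{inverse} and \eqref{markov}, first $(U,Y)\sim C_{e,\alpha}\ast A$ and then
$(U,V)\sim C$. Conditioning on $(X,Y,X',Y')$ and on $(X,Y)$, respectively,
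Lemma~\ref{lem:sign} gives
\begin{align*}
\tau_C&=\Ex\big[s_\alpha\sgn(X-X')\cdot s_\beta\sgn(Y-Y')\big]
=s_\alpha s_\beta\,\tau_A,\\
\rho_C&=3\Ex\big[s_\alpha(2X-1)\cdot s_\beta(2Y-1)\big]
=s_\alpha s_\beta\,\rho_A.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patch}]
Let $Z$ be uniform. Draw the entries of $H:=(X_1,\dots,X_P,Y_1,\dots,Y_Q)$
conditionally independently given $Z$, with $(X_i,Z)\sim C_i$ and
$(Z,Y_j)\sim D_j$. Let $I$ and $J$ have the laws $(p_i)$ and $(q_j)$, with $I$,
$J$, and $(Z,H)$ independent, and put
\[
U:=a_{I-1}+p_IX_I,\qquad V:=b_{J-1}+q_JY_J.
\]
Summing over the values of $I$ and $J$ shows $(U,Z)\sim S$ and $(Z,V)\sim T$.
Also, $U$ and $V$ are conditionally independent given $Z$. Hence \eqref{markov}
yields $(U,V)\sim S\ast T$, as well as $(X_i,Y_j)\sim C_i\ast D_j$. For an
independent copy of the whole construction,
\[
\sgn(U-U')=\sgn(I-I')+\mathbf 1_{\{I=I'\}}\sgn(X_I-X'_I)\quad\text{a.s.}
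\]
Averaging over $(I,I')$, and then also over $H'$ by means of \eqref{link}, we
obtain
\begin{align*}
\Ex[\sgn(U-U')\mid H,H']&=\sum_{i=1}^Pp_i^2\sgn(X_i-X_i'),\\
\Ex[2U-1\mid H]&=\sum_{i=1}^Pp_i^2\,(2X_i-1).
\end{align*}
The same identities hold for $V$ with $q_j$ and $Y_j$. Given $(H,H')$, the
differences $U-U'$ and $V-V'$ are independent, and given $H$, so are $U$ and $V$.
Multiplying the conditional expectations and applying \eqref{taurho} to $(U,V)$
and to each $(X_i,Y_j)$ gives both formulas.
\end{proof}

\end{document}
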